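\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{{\rm d}}
\newcommand{\pd}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\overline{B}}
\newcommand{\Hm}{\mathscr{H}^{m-1}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Sa}{\mathrm{S}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\textbf{Nonconvex boundaries of quadratic set values:\\ Linear scalarization, area, and regularity}}
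\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the closure $D$ of the image of the unit sphere of a real Hilbert space under $m\geq2$ bounded quadratic forms. The space may have any dimension greater than $m$, finite or infinite, and $D$ is in general nonconvex. We cover its boundary by differences of faces of $m$ convex sets, which come from linear scalarized problems. We then prove that the area of the boundary is at most a constant depending only on $m$ times the surface area of the convex hull. We also prove that, outside a closed set of zero area, the boundary lies locally in a Lipschitz graph. Hence the exterior cone condition behind Pascoletti--Serafini scalarization holds at almost every boundary point. Both conclusions fail for cubic forms, which can produce a boundary of Hausdorff dimension $m-2/3$. We apply the results to multi-criteria linear--quadratic control problems in which some combination of the criteria is coercive.
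\end{abstract}

\section{Introduction}\label{sec:1}

The set of outcomes that a decision-maker can attain, or the set value, is the basic object in problems with several criteria. It plays the role of the value function in time-inconsistent optimization ([Karnam--Ma--Zhang, 2017] \cite{KMZ17}), nonzero-sum games ([Feinstein--Rudloff--Zhang, 2022] \cite{FRZ22}), and multivariate stochastic control ([\.{I}\c{s}eri--Zhang, 2024] \cite{IZ24}). When a bounded set value is convex, its boundary is traced by linear scalarized problems and has finite area, however large the space of controls may be. Without convexity, neither property is automatic.

For nonconvex sets, [Ma--Xia--Zhang, 2025] \cite{MXZ25} recently showed that scalarization by spherical cones with a varying orient recovers the boundary, provided that an exterior cone condition holds. In their applications this condition is a hypothesis on the unknown set, and the scalarized problems are in general still nonconvex. Two questions thus remain. Which control problems have set values regular enough for such a method? And when can a nonconvex boundary be obtained from convex problems? The first question is delicate because controls usually range over an infinite-dimensional space, where Sard's theorem fails even for polynomials ([Kupka, 1965] \cite{K65}, [Lerario--Rizzi--Tiberio, 2024] \cite{LRT24}). It is not evident that the boundary has Lebesgue measure zero.

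The present paper addresses both questions for quadratic criteria. Let $D\subset\R^{m}$ be the closure of the image of the unit sphere of a Hilbert space, of dimension greater than $m$, under $m\geq2$ bounded quadratic forms. Our main results are that
\begin{equation}\label{1.1}
  \text{area of }\pd D\;\leq\;(6m)^{3m}\times\text{surface area of }\co D
\end{equation}
(Theorem \ref{thm:area}), and that $\pd D$ lies in a Lipschitz graph near almost every one of its points (Theorem \ref{thm:reg}). No compactness, spectral gap, or genericity is assumed, and the dimension of the control space does not enter (\ref{1.1}). If no nontrivial combination of the forms and the squared norm has finite rank, then the hypothesis of \cite{MXZ25} holds at every boundary point, with untruncated cones. The degree two cannot be raised: every centrally symmetric star body whose radial function is close to a constant in the $2/3$-H\"older norm is the set value of $m$ cubic forms (Theorem \ref{thm:cubic}).

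The idea is to keep the scalarization linear and to give it levels. At level $k$, a weighted sum of the criteria is added up over $k$ orthonormal controls and then maximized. The optimal value is the support function of a convex set $W_{k}$. Level one is the usual weighted-sum method, which sees only $\co D$. We show that every boundary point of $D$ is the increment from an optimal outcome at level $k-1$ to one at level $k$, for a common weight and some $k\leq m$. This reduces (\ref{1.1}) to a statement in convex geometry. The level-$m$ values also bound the Hausdorff error caused by restricting the controls to a subspace of dimension greater than $m$ (Theorem \ref{thm:stab}).

In operator theory, $D$ is the closure of a joint numerical range. It is convex for $m=2$ ([Brickman, 1961] \cite{B61}), and much of the literature seeks conditions for convexity when $m$ is larger; see [Polyak, 1998] \cite{P98} and [Gutkin--Jonckheere--Karow, 2004] \cite{GJK04}. Among the results that allow nonconvexity, [Li--Poon, 2011] \cite{LP11} prove star-shapedness in high and infinite dimensions, while [Barvinok, 2014] \cite{B14} and [Maier--Netzer, 2024] \cite{MN24} compare the set with its convex hull. These results do not estimate the size of the boundary. Semialgebraic methods ([Barvinok, 1997] \cite{B97}, [Yomdin--Comte, 2004] \cite{YC04}) give area bounds that grow with the dimension, and the infinite-dimensional Sard theorems in \cite{LRT24} rest on fast finite-dimensional approximation. We know of no earlier dimension-free area bound, nor of a general rectifiability theorem, for these boundaries.

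Two of our tools have close antecedents. In finite dimensions, the bound on the level of a boundary point is a form of the second-order index condition in [Agrachev--Sachkov, 2004, Chap.~20] \cite{AS04}. The duality between a quadratic map and the spectra of its linear scalarizations is developed in [Agrachev--Lerario, 2012] \cite{AL12}. Our Lemma \ref{lem:cap} is a quantitative variant of a lemma of [Fu--Pokorn\'y--Rataj, 2017] \cite{FPR17}, and its proof uses the cap-covering method of [Ewald--Larman--Rogers, 1970] \cite{ELR70}. We prove both tools in the form needed.

Section \ref{sec:2} fixes the setting, and Section \ref{sec:3} gives the dual representation. Section \ref{sec:4} proves the area bound and treats dimensionality reduction. Section \ref{sec:5} concerns the exterior cone condition, for quadratic and then for cubic criteria. Section \ref{sec:6} applies the results to control problems, and Section \ref{sec:7} concludes.

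\section{Preliminaries}\label{sec:2}

Throughout, $m\geq2$. We write $\B(r)$ for the closed ball of radius $r$ about the origin in $\R^{m}$, and $\Sp$ for the unit sphere. \textsl{Area} means the Hausdorff measure $\Hm$. For a nonempty compact convex set $K$, we denote by $h_{K}$ its support function, by $F_{K}(b)=\{p\in K:\langle b,p\rangle=h_{K}(b)\}$ its face in the direction $b$, and by $\Sa(K)$ its surface area, with both sides counted if $K$ is flat. The functional $\Sa$ is monotone, continuous, and homogeneous of degree $m-1$; see \cite{S14}.

Following \cite{MXZ25}, for $\nu\in\Sp$, $\eta\in(0,1]$, and $r\in(0,\infty]$, let
\[
  \breve{K}^{r}_{\nu}(\eta)=\{z\in\B(r):\;(1-\eta)\|z\|<\langle z,\nu\rangle\}.
\]
A closed set $D$ satisfies the \textsl{exterior cone condition} at $y\in\pd D$, with constants $(r,\eta)$, if
\begin{equation}\label{2.1}
  (y+\breve{K}^{r}_{\nu}(\eta))\cap D=\emptyset\quad\text{for some }\nu\in\Sp.
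\end{equation}
Equivalently, $y$ maximizes over $D\cap(y+\B(r))$ the cone scalarization
\[
  z\mapsto\langle z-y,\nu\rangle-\frac{1-\eta}{\sqrt{\eta(2-\eta)}}\,\|\mathrm{Proj}_{\nu^{\perp}}(z-y)\|.
\]
The assumption made in \cite{MXZ25} is that (\ref{2.1}) holds on all of $\pd D$ with common constants.

\begin{definition}\label{def:reg}
A boundary point $y$ of a closed set $D\subset\R^{m}$ is regular if, in some neighborhood of $y$, the set $\pd D$ is contained in the graph of a Lipschitz function over a hyperplane.
\end{definition}

Regularity means that the chords of $\pd D$ near $y$ make an angle bounded away from zero with some fixed line. It is therefore preserved by $C^{1}$ diffeomorphisms, and the regular points form a relatively open set. It also implies the cone condition. Indeed, the graph cuts a small cylinder about $y$ into two connected open parts, neither of which meets $\pd D$. They cannot both lie in $D$, since $D$ is closed and $y\notin\Int D$. So one of them misses $D$, and (\ref{2.1}) holds. If the graph has a tangent plane at $y$, then (\ref{2.1}) holds for every $\eta<1$ once $r$ is small.

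Next, let $\X$ be a real Hilbert space with $m<\dim\X\leq\infty$, and let $A_{1},\dots,A_{m}$ be bounded self-adjoint operators on $\X$. The objective function is
\[
  f(x)=(\langle A_{1}x,x\rangle,\dots,\langle A_{m}x,x\rangle)^{\intercal},\quad x\in\X.
\]
Call a closed subspace $E\subset\X$ \textsl{admissible} if $\dim E>m$. Its set value is the compact set
\[
  D_{E}=\cl\{f(x):\;x\in E,\;\|x\|=1\}.
\]
For $b\in\R^{m}$, let $A_{b}=\sum_{i}b_{i}A_{i}$, and let $A^{E}_{b}=P_{E}A_{b}|_{E}$, where $P_{E}$ is the orthogonal projection onto $E$. For $1\leq k\leq m$, set
\[
  \mu_{k}(b;E)=\sup_{U\subset E,\;\dim U=k}\;\min_{x\in U,\;\|x\|=1}\langle b,f(x)\rangle.
\]
If $\dim E<\infty$, this is the $k$th largest eigenvalue of $A^{E}_{b}$. We drop $E$ from the notation when $E=\X$; in particular, $D=D_{\X}$. Writing $T^{\pm}$ for the positive and negative parts of a self-adjoint operator $T$, we have
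\begin{equation}\label{2.2}
  \rank\big(\mu_{m}(b;E)I-A^{E}_{b}\big)^{-}<m,
\end{equation}
for otherwise an $m$-dimensional subspace would contradict the definition of $\mu_{m}(b;E)$.

Finally, we shall use the following standard facts on semialgebraic sets $Z$; see \cite{BCR98}. A set of negative dimension is empty.
\begin{itemize}
  \item[(S1)] If $Z\subset\R^{d}$ has dimension less than $d$, then $Z$ is an embedded $C^{1}$ hypersurface near each of its points outside a semialgebraic set of dimension at most $d-2$.
  \item[(S2)] If $Z\neq\emptyset$, then $\dim(\cl Z\setminus Z)<\dim Z$.
  \item[(S3)] The critical values of a polynomial map from a Euclidean space to $\R^{d}$ form a semialgebraic set of dimension less than $d$.
  \item[(S4)] If $Z\subset\R^{d}\times\R$, then the points of $\R^{d}$ over which $Z$ has an infinite fiber form a semialgebraic set of dimension at most $\dim Z-1$.
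\end{itemize}

\section{Boundary characterization by way of linear scalarization}\label{sec:3}

For a weight $b\in\Sp$, a level $1\leq k\leq m$, and an admissible subspace $E$, we consider the scalarized problem
\begin{equation}\label{3.1}
  V^{(k)}_{b}(E)=\sup\bigg\{\sum^{k}_{j=1}\langle b,f(x_{j})\rangle:\;x_{1},\dots,x_{k}\in E\text{ orthonormal}\bigg\}.
\end{equation}
The value function $b\mapsto V^{(k)}_{b}$ is the support function of the compact convex set
\begin{equation}\label{3.2}
  W_{k}=\cl\co\bigg\{\sum^{k}_{j=1}f(x_{j}):\;x_{1},\dots,x_{k}\in\X\text{ orthonormal}\bigg\}\subset k\co D.
\end{equation}
We put $V^{(0)}_{b}=0$ and $W_{0}=\{0\}$.

\begin{lemma}\label{lem:approx}
Let $G$ be admissible and $\delta>0$. There is a finite-dimensional admissible $E\subset G$, containing any prescribed vector of $G$, such that $D_{G}\subset D_{E}+\B(\delta)$ and
\[
  V^{(k)}_{b}(E)>V^{(k)}_{b}(G)-\delta,\qquad\mu_{k}(b;E)>\mu_{k}(b;G)-\delta,\qquad b\in\Sp,\;1\leq k\leq m.
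\]
Moreover, $V^{(k)}_{b}(G)=\mu_{1}(b;G)+\dots+\mu_{k}(b;G)$.
\end{lemma}

\begin{proof}
The quantities $V^{(k)}_{b}$ and $\mu_{k}$ increase with the subspace and are Lipschitz in $b$, uniformly in the subspace. It thus suffices to let $E$ contain near-optimizers for a fine finite net of weights, together with controls whose outcomes form a $\delta$-net of $D_{G}$. The last identity is Ky Fan's maximum principle \cite{F49} in finite dimensions, and it follows in general by letting $\delta\to0$.
\end{proof}

We now introduce the \textsl{scalarization-implied set} $\Sigma$. A point $y$ belongs to $\Sigma$ if there are $b\in\Sp$, $1\leq k\leq m$, and a sequence of orthonormal tuples $(x^{n}_{1},\dots,x^{n}_{k})$ such that
\begin{equation}\label{3.3}
  \sum^{k-1}_{j=1}\langle b,f(x^{n}_{j})\rangle\to V^{(k-1)}_{b},\qquad\sum^{k}_{j=1}\langle b,f(x^{n}_{j})\rangle\to V^{(k)}_{b},\qquad f(x^{n}_{k})\to y.
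\end{equation}
In finite dimensions, $\Sigma$ consists of the outcomes of the unit eigenvectors belonging to the $m$ largest eigenvalues of the operators $A_{b}$. We also define a convex set of \textsl{base points},
\begin{equation}\label{3.4}
  C=\big\{c\in\R^{m}:\;\langle b,c\rangle\leq\mu_{m}(b)=V^{(m)}_{b}-V^{(m-1)}_{b},\;\forall b\in\Sp\big\}.
\end{equation}

The link between these sets and $D$ is topological. If for every weight some control does at least as well as $y$, then $y\in\co D$. If the control can be chosen continuously in the weight, then $y\in D$. The next lemma constructs such a choice. Its second step is the fixed-point argument familiar from the excess demand lemma of [Gale, 1955] \cite{G55}.

\begin{lemma}\label{lem:select}
Let $E$ be finite-dimensional and admissible, $y\in\R^{m}$, $\delta\geq0$, and
\[
  M_{b}=A^{E}_{b}+(\delta-\langle b,y\rangle)I.
\]
Suppose that $u:\Sp\to E$ is Lipschitz and that, for every $b\in\Sp$, either $\rank M^{+}_{b}\geq m$ or $M^{+}_{b}u(b)\neq0$. Then $\dist(y',D_{E})\leq\delta$ for all $y'$ in a neighborhood of $y$.
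\end{lemma}

\begin{proof}
\textbf{Step 1.} We find $v\in E$ with $M^{+}_{b}(u(b)+v)\neq0$ for all $b\in\Sp$. The map $b\mapsto M^{+}_{b}$ is Lipschitz, since taking the positive part is the metric projection onto the positive semidefinite cone in the Frobenius norm. The set $\Sp_{0}=\{b\in\Sp:\rank M^{+}_{b}<m\}$ is compact, so every sufficiently small $v$ works on $\Sp_{0}$.

Given $b_{0}\notin\Sp_{0}$, let $P$ be the orthogonal projection onto an $m$-dimensional subspace $E'$ of the range of $M^{+}_{b_{0}}$. For $b$ near $b_{0}$, the operator $PM^{+}_{b}|_{E'}$ is invertible. The equation $M^{+}_{b}(u(b)+v)=0$ then determines $Pv$ as a locally Lipschitz function of $(b,v-Pv)$. This pair ranges over a manifold of dimension $(m-1)+(\dim E-m)<\dim E$, so the solutions $v$ form a null subset of $E$. Countably many such neighborhoods cover $\Sp\setminus\Sp_{0}$. Hence almost every small $v$ works for all $b$.

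\textbf{Step 2.} Let $x(b)$ be the unit vector in the direction of $M^{+}_{b}(u(b)+v)$. It is continuous in $b$, and $\langle M_{b}x(b),x(b)\rangle>0$. By compactness, for all $y'$ near $y$,
\begin{equation}\label{3.5}
  \langle b,y'-f(x(b))\rangle\leq\delta,\quad b\in\Sp.
\end{equation}
The unit sphere of $E$ has dimension at least $m$, so $x$ extends to a continuous map from $\B(1)$ into that sphere. Suppose that $\dist(y',D_{E})>\delta$. By Brouwer's theorem, the map $b\mapsto(y'-f(x(b)))/\|y'-f(x(b))\|$ has a fixed point $b$, which lies in $\Sp$. At this point the left side of (\ref{3.5}) equals $\|y'-f(x(b))\|>\delta$, a contradiction.
\end{proof}

The dual representation is as follows.

\begin{theorem}\label{thm:dual}
It holds that
\begin{equation}\label{3.6}
  \pd D\;\subset\;\Sigma\;\subset\;D\cap\bigcup^{m}_{k=1}\bigcup_{b\in\Sp}\big(F_{W_{k}}(b)-F_{W_{k-1}}(b)\big).
\end{equation}
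For every $c\in C$, the set $D$ is star-shaped about $c$, and it is the union of the segments joining $c$ to the points of $\Sigma$. If $\dim\X=\infty$, then $C\neq\emptyset$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Let $E$ be finite-dimensional and admissible, and let $y=f(x)\in\pd D_{E}$ with $x\in E$ a unit vector. Put $M_{b}=A^{E}_{b}-\langle b,y\rangle I$. By Lemma \ref{lem:select} with $\delta=0$ and $u\equiv x$, there is $b\in\Sp$ with $k-1:=\rank M^{+}_{b}<m$ and $M^{+}_{b}x=0$. Since $\langle M_{b}x,x\rangle=0$, it follows that $M^{-}_{b}x=0$ too. Thus $x$ is an eigenvector for the $k$th largest eigenvalue of $A^{E}_{b}$. Let $x_{1},\dots,x_{k-1}$ be an orthonormal basis of the range of $M^{+}_{b}$. Then $(x_{1},\dots,x_{k-1})$ attains $V^{(k-1)}_{b}(E)$, and $(x_{1},\dots,x_{k-1},x)$ attains $V^{(k)}_{b}(E)$.

\textbf{Step 2.} Let $y\in\pd D$, and take $E_{n}$ from Lemma \ref{lem:approx} with $G=\X$ and $\delta=1/n$. The ball $y+\B(1/n)$ contains a point of $D_{E_{n}}$ and a point outside $D$, hence a point $y_{n}\in\pd D_{E_{n}}$. Apply Step 1 to $y_{n}$. Along a subsequence, the level is a constant $k$ and the weights $b_{n}$ converge to some $b$. Since $V^{(j)}_{b_{n}}(E_{n})\to V^{(j)}_{b}$ for $j=k-1,k$, we obtain (\ref{3.3}). So $\pd D\subset\Sigma$.

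Clearly $\Sigma\subset D$. Given (\ref{3.3}), the sums $\sum_{j\leq k}f(x^{n}_{j})$ and $\sum_{j<k}f(x^{n}_{j})$ converge along a subsequence to points of $F_{W_{k}}(b)$ and $F_{W_{k-1}}(b)$, whose difference is $y$. This proves (\ref{3.6}).

\textbf{Step 3.} Let $c\in C$, let $x\in\X$ be a unit vector, and let $y$ lie on the segment from $c$ to $f(x)$. For $\delta>0$, take $E\ni x$ from Lemma \ref{lem:approx}, and define $M_{b}$ as in Lemma \ref{lem:select}. If $\langle b,y\rangle\leq\langle b,c\rangle$, then $\rank M^{+}_{b}\geq m$ by (\ref{3.4}). Otherwise $\langle b,y\rangle\leq\langle b,f(x)\rangle$, so $\langle M_{b}x,x\rangle>0$ and $M^{+}_{b}x\neq0$. Lemma \ref{lem:select} gives $\dist(y,D)\leq\delta$, and therefore $y\in D$. Taking closures, $D$ is star-shaped about $c$. The farthest point of $D$ on any ray from $c$ belongs to $\pd D\subset\Sigma$, which yields the representation by segments.

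Finally, if $\dim\X=\infty$, choose an orthonormal sequence $(e_{n})$ such that $f(e_{n})$ converges to some $c$. By (\ref{2.2}), $(\mu_{m}(b)I-A_{b})^{-}e_{n}\to0$ for each $b$. Hence $\mu_{m}(b)-\langle b,c\rangle\geq0$, that is, $c\in C$.
\end{proof}

\section{Further analysis of the scalarized problems}\label{sec:4}

\subsection{A dimension-free bound on the area}\label{sec:4.1}

The faces in (\ref{3.6}) may be large, and they vary discontinuously with the weight. We control their differences by grouping together the weights that cut off comparable caps.

\begin{lemma}\label{lem:cap}
Let $K,L\subset\R^{m}$ be nonempty compact convex sets, and let $\Gamma=\bigcup_{b\in\Sp}(F_{K}(b)-F_{L}(b))$. For every $\varepsilon>0$,
\[
  \Leb(\Gamma+\B(\varepsilon))\leq\tfrac{3}{2}(22m^{2})^{m}\,\varepsilon\,\Sa(K+L+\B(\varepsilon)).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $Q=K+L+\B(\varepsilon)$. For $b\in\Sp$, define the depth $\ell_{b}(z)=h_{Q}(b)-\langle b,z\rangle$ and the caps $Q_{b}(s)=\{z\in Q:\ell_{b}(z)\leq s\}$. Let $z_{b}$ be the centroid of $Q_{b}(\varepsilon)$, and put
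\[
  O_{b}=(Q-z_{b})\cap(z_{b}-Q),\qquad R_{b}=z_{b}+\tfrac{1}{2}O_{b}\subset Q.
\]
A convex body $P\subset\R^{m}$ with centroid $0$ satisfies $-P\subset mP$ (see \cite{S14}). Therefore
\begin{equation}\label{4.1}
  Q_{b}(\varepsilon)\subset z_{b}+mO_{b}.
\end{equation}
Since depths are nonnegative at $z_{b}\pm v$ for $v\in O_{b}$, we also have
\begin{equation}\label{4.2}
  |\langle b',v\rangle|\leq\ell_{b'}(z_{b}),\quad v\in O_{b},\;b'\in\Sp.
\end{equation}
Each $Q_{b}(\varepsilon)$ contains a half-ball of radius $\varepsilon$, so by (\ref{4.1}) the volumes of the $R_{b}$ are bounded away from zero. We can thus choose a finite maximal disjoint family $R_{b_{1}},\dots,R_{b_{N}}$. By (\ref{4.2}), $\ell_{b_{i}}\leq3\varepsilon/2$ on $R_{b_{i}}$, so these sets lie within $3\varepsilon/2$ of $\pd Q$. The inner parallel bodies of $Q$ have surface area at most $\Sa(Q)$, and the coarea formula gives
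\begin{equation}\label{4.3}
  \sum^{N}_{i=1}\Leb(R_{b_{i}})\leq\tfrac{3}{2}\,\varepsilon\,\Sa(Q).
\end{equation}

\textbf{Step 2.} Let $b\in\Sp$, $p\in F_{K}(b)$, and $q\in F_{L}(b)$. By maximality, there are $i$ and $w\in R_{b}\cap R_{b_{i}}$. Then (\ref{4.2}) gives $\ell_{b_{i}}(z_{b})\leq2\ell_{b_{i}}(w)\leq3\varepsilon$. By (\ref{4.1}) and (\ref{4.2}), $\ell_{b_{i}}\leq3(m+1)\varepsilon$ on $Q_{b}(\varepsilon)$. At the point $p+q+\varepsilon b$, this reads
\[
  \big(h_{K}(b_{i})-\langle b_{i},p\rangle\big)+\big(h_{L}(b_{i})-\langle b_{i},q\rangle\big)+\varepsilon\big(1-\langle b_{i},b\rangle\big)\leq3(m+1)\varepsilon,
\]
where all three terms are nonnegative.

Fix $p_{i}\in F_{K}(b_{i})$ and $q_{i}\in F_{L}(b_{i})$ for each $i$, and put $\gamma=3m+5$. For $e\in\B(\varepsilon)$, the last inequality shows that $p+q_{i}+e$ and $p_{i}+q$ both belong to $Q_{b_{i}}(\gamma\varepsilon)$. Contraction by the factor $1/\gamma$ toward a point of $F_{Q}(b_{i})$ maps this cap into $Q_{b_{i}}(\varepsilon)$. By (\ref{4.1}), the difference of the two points therefore lies in $2m\gamma O_{b_{i}}$, that is,
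\[
  p-q+e\in p_{i}-q_{i}+2m\gamma O_{b_{i}}.
\]
Thus $\Gamma+\B(\varepsilon)$ is covered by $N$ sets, the $i$th of which has volume $(4m\gamma)^{m}\Leb(R_{b_{i}})$. Since $4m\gamma\leq22m^{2}$, the claim follows from (\ref{4.3}).
\end{proof}

Our first main result follows.

\begin{theorem}\label{thm:area}
Let $\kappa_{m}=(6m)^{3m}$. For any $m\geq2$ bounded quadratic forms on a real Hilbert space of dimension greater than $m$, the set value $D$ satisfies
\begin{equation}\label{4.4}
  \Hm(\pd D)\leq\kappa_{m}\,\Sa(\co D)
\end{equation}
and, for every $\varepsilon>0$,
\begin{equation}\label{4.5}
  \Leb(\pd D+\B(\varepsilon))\leq\kappa_{m}\,\varepsilon\,\Sa(\co D+\B(\varepsilon)).
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{3.2}), $W_{k}+W_{k-1}+\B(\varepsilon)\subset(2k-1)(\co D+\B(\varepsilon))$. We apply Lemma \ref{lem:cap} to each of the $m$ pairs in (\ref{3.6}) and add. This gives (\ref{4.5}) with the smaller constant
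\[
  \tfrac{3}{2}(22m^{2})^{m}\cdot m(2m)^{m-1}\leq(44m^{3})^{m}.
\]
Next, take a maximal family of disjoint open balls of radius $\varepsilon$ centered on $\pd D$. With $\omega_{d}$ the volume of the unit ball of $\R^{d}$, their number is at most $\Leb(\pd D+\B(\varepsilon))/(\omega_{m}\varepsilon^{m})$. The doubled balls cover $\pd D$. Letting $\varepsilon\to0$, we obtain
\[
  \Hm(\pd D)\leq2^{m-1}\frac{\omega_{m-1}}{\omega_{m}}(44m^{3})^{m}\,\Sa(\co D).
\]
Since $\omega_{m-1}/\omega_{m}\leq m/2$ and $m2^{m-2}\leq3^{m}$, this implies (\ref{4.4}).
\end{proof}

\subsection{Dimensionality reduction}\label{sec:4.2}

In computations, the controls are restricted to a subspace $E$. For convex set values, the resulting Hausdorff error is the largest gap between the support functions. In the nonconvex case, it is bounded by the gap at level $m$,
\[
  \Delta(E)=\max_{b\in\Sp}\big(V^{(m)}_{b}-V^{(m)}_{b}(E)\big).
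\]

\begin{theorem}\label{thm:stab}
For every admissible subspace $E$,
\[
  D_{E}\subset D\subset D_{E}+\B(\Delta(E)),\qquad\Leb(D\setminus D_{E})\leq\kappa_{m}\,\Delta(E)\,\Sa\big(\co D+\B(\Delta(E))\big).
\]
\end{theorem}

\begin{proof}
For the second inclusion, Lemma \ref{lem:approx} allows us to assume that $\dim E<\infty$. Let $x\in\X$ be a unit vector, $y=f(x)$, and $\delta>\Delta(E)$. Put
\[
  s_{b}=\delta-\langle b,y\rangle,\qquad T_{b}=A_{b}+s_{b}I,\qquad M_{b}=P_{E}T_{b}|_{E},\qquad u(b)=P_{E}T_{b}x.
\]
Note that $\langle T_{b}x,x\rangle=\delta$. It suffices to verify the hypothesis of Lemma \ref{lem:select}.

Suppose that, for some $b\in\Sp$, the range $U$ of $M^{+}_{b}$ has dimension $k-1<m$ and $M^{+}_{b}u(b)=0$. Then $T_{b}x\perp U$. The vector $w=x-P_{U}x$ is orthogonal to $U$, has norm at most one, and satisfies
\[
  \langle T_{b}w,w\rangle=\delta+\langle M_{b}P_{U}x,P_{U}x\rangle\geq\delta.
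\]
Using $w/\|w\|$ and an orthonormal basis of $U$ in (\ref{3.1}), we get $V^{(k)}_{b}+ks_{b}\geq\tr M^{+}_{b}+\delta$. On the other hand, $V^{(k)}_{b}(E)+ks_{b}$ is the sum of the $k$ largest eigenvalues of $M_{b}$, so it is at most $\tr M^{+}_{b}$. Since $\mu_{j}(b)\geq\mu_{j}(b;E)$ for every $j$, we conclude that
\[
  \delta\leq V^{(k)}_{b}-V^{(k)}_{b}(E)\leq V^{(m)}_{b}-V^{(m)}_{b}(E)\leq\Delta(E),
\]
a contradiction. This proves the inclusion.

It follows that $D\setminus D_{E}\subset\pd D_{E}+\B(\Delta(E))$, and the volume bound is a consequence of (\ref{4.5}) applied in $E$.
\end{proof}

\begin{remark}\label{rem:hopf}
The radius $\Delta(E)$ and the level $m$ cannot be reduced in general. Take $m=3$, $\X=\mathbb{C}^{2}\oplus\R$ as a real space, $E=\mathbb{C}^{2}$, and the Hopf map $f(z_{1},z_{2},t)=(|z_{1}|^{2}-|z_{2}|^{2},2z_{1}\bar{z}_{2})$. Then $D_{E}=\Sp$ and $D=\B(1)$. For $b\in\Sp$, the eigenvalues of $A^{E}_{b}$ are $1,1,-1,-1$, and $A_{b}$ has the additional eigenvalue $0$. Hence the values at levels one and two agree, while $\Delta(E)=1$ is exactly the Hausdorff distance. \qed
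\end{remark}

\section{The exterior cone condition}\label{sec:5}

\subsection{Quadratic criteria}\label{sec:5.1}

A boundary of finite area need not be rectifiable or accessible by cones. To obtain these properties, we show that the set $C$ of base points is thick in all directions except those of criteria of finite rank. The latter criteria are then handled by semialgebraic geometry.

\begin{lemma}\label{lem:core}
Let $E$ be admissible, and let $L\neq\{0\}$ be a subspace of $\R^{m}$. Suppose that $A^{E}_{b}-tI$ has infinite rank for all $b\in L\cap\Sp$ and $t\in\R$. Then there are $c\in L$ and $\rho>0$ such that $\langle b,c\rangle+\rho\|b\|\leq\mu_{m}(b;E)$ for all $b\in L$.
\end{lemma}

\begin{proof}
We claim that the compact convex set $\co\{(b,\mu_{m}(b;E)):b\in L\cap\Sp\}$ misses the ray $\{0\}\times(-\infty,0]$. Otherwise there are finitely many $b_{i}\in L\cap\Sp$ and $t_{i}>0$ with $\sum_{i}t_{i}b_{i}=0$ and $\sum_{i}t_{i}\mu_{m}(b_{i};E)\leq0$. The operators $T_{i}=\mu_{m}(b_{i};E)I-A^{E}_{b_{i}}$ then satisfy $\sum_{i}t_{i}T_{i}\leq0$, whence
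\[
  0\leq t_{1}T^{+}_{1}\leq\sum_{i}t_{i}T^{-}_{i}.
\]
By (\ref{2.2}) the right side has finite rank. So $T^{+}_{1}$, and hence $T_{1}$, has finite rank, contrary to the hypothesis.

Strict separation now gives $p\in L$ and $s\geq0$ with $\langle b,p\rangle+s\mu_{m}(b;E)>0$ on $L\cap\Sp$. Considering $\pm b$, we see that $s>0$. Take $c=-p/s$, and conclude by compactness and homogeneity.
\end{proof}

This leads to our second main result.

\begin{theorem}\label{thm:reg}
Let $D$ be as in Theorem \ref{thm:area}.
\begin{itemize}
  \item[(i)] The boundary points that are not regular form a closed set of zero area. In particular, $\pd D$ is rectifiable. For every $\eta\in(0,1)$ and $\varepsilon>0$, there is $r>0$ such that the cone condition (\ref{2.1}) holds on $\pd D$ outside a set of area less than $\varepsilon$.
  \item[(ii)] Suppose that $A_{b}-tI$ has infinite rank for all $b\in\Sp$ and $t\in\R$. Then every boundary point is regular, and (\ref{2.1}) holds on all of $\pd D$ with $r=\infty$ and a common $\eta$. Moreover, for some $c\in C$, the boundary consists exactly of the farthest points of $\Sigma$ on the rays from $c$.
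\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1.} We begin with a normalization. If $D$ is semialgebraic, in particular if $\dim\X<\infty$, then the first assertion of (i) follows from (S1) and (S2). Assume therefore that $\dim\X=\infty$.

The weights $b$ for which $A_{b}$ differs from a multiple of $I$ by an operator of finite rank form a subspace of $\R^{m}$, of dimension $l$, say. Rotate the coordinates so that it is $\R^{l}\times\{0\}$. Subtracting multiples of $I$ from the $A_{i}$ only translates $D$, so we may assume that $A_{1},\dots,A_{l}$ have finite rank. Let $G$ be the sum of their ranges, and write $f=(g,h)\in\R^{l}\times\R^{m-l}$. Then $\dim G<\infty$ and $g(x)=g(P_{G}x)$. If $l=m$, then $D$ is the image of the unit ball of $G$ and is semialgebraic. So let $l<m$.

Lemma \ref{lem:core} applies with $E=G^{\perp}$ and $L=\{0\}\times\R^{m-l}$. For $b=(b',b'')$, we have
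\[
  \mu_{m}(b)\geq\mu_{m}(b;G^{\perp})=\mu_{m}((0,b'');G^{\perp}).
\]
Hence $C$ contains a ball of $L$ of some radius $\rho>0$. After a further translation along $L$, this ball is centered at the origin. By Theorem \ref{thm:dual}, $D$ is star-shaped about each of its points.

\textbf{Step 2.} Define the gauge $\Phi(y)=\inf\{s>0:y\in sD\}\in[0,\infty]$. It is positively homogeneous, and $D=\{\Phi\leq1\}$. Since $sD+s'c\subset(s+s')D$ for $c\in C$ and $s,s'\geq0$, we have
\begin{equation}\label{5.1}
  \Phi(w,v')\leq\Phi(w,v)+\rho^{-1}\|v'-v\|,\quad w\in\R^{l},\;v,v'\in\R^{m-l}.
\end{equation}

If $\Phi$ is Lipschitz near $y_{0}\in\pd D$, with constant $\Lambda$, then $y_{0}$ is regular. Indeed, $\Phi=1$ on $\pd D$ near $y_{0}$. For two such boundary points, write $y'=(1+t)y+e$ with $e\perp y$. Then
\[
  |t|=|\Phi((1+t)y)-\Phi(y')|\leq\Lambda\|e\|.
\]
So the chord $y'-y$ makes an angle bounded away from zero with the line $\R y$, and hence with $\R y_{0}$ when $y$ is close to $y_{0}$.

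In case (ii) we have $l=0$, and $\Phi$ is Lipschitz on $\R^{m}$ by (\ref{5.1}). Thus all boundary points are regular, and $\pd D=\{\Phi=1\}$ meets each ray from the origin exactly once. Together with $\pd D\subset\Sigma\subset D$, this gives the description by farthest points. For $y\in\pd D$, $t>0$, and $\|e\|<t\rho$, we have $\Phi(y+ty+e)>1$. Hence the open cone at $y$ with orient $y/\|y\|$ and half-angle $\arcsin(\rho/\max_{z\in D}\|z\|)$ misses $D$. This proves (ii). In Steps 3 and 4 we assume that $0<l<m$.

\textbf{Step 3.} For $u\in G$ and $v\in\R^{m-l}$, let
\[
  \Psi(u,v)=\inf_{z\in G^{\perp}}\big\{\|u\|^{2}+\|z\|^{2}+\rho^{-1}\|h(u+z)-v\|\big\}\geq\|u\|^{2}.
\]
For $(u,v)$ in a bounded set, comparison with $z=0$ confines the infimum to a fixed ball. So $\Psi$ is locally Lipschitz. We claim that, with $\min\emptyset=\infty$,
\begin{equation}\label{5.2}
  \Phi(w,v)=\min\{\Psi(u,v):\;u\in G,\;g(u)=w\}.
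\end{equation}
The inequality ``$\leq$'' follows from $\Phi(f(x))\leq\|x\|^{2}$ and (\ref{5.1}). Conversely, if $(w,v)\in sD$, there are $x_{n}$ with $\|x_{n}\|^{2}=s$ and $f(x_{n})\to(w,v)$. A limit point $u$ of $P_{G}x_{n}$ satisfies $g(u)=w$ and $\Psi(u,v)\leq s$. This proves (\ref{5.2}).

From now on $g$ denotes its restriction to $G$. Let $Z\subset\R^{l}$ be the closure of its set of critical values. By (S2) and (S3), $Z$ is semialgebraic of dimension less than $l$. It is invariant under positive dilations.

Let $y_{0}=(w_{0},v_{0})\in\pd D$ with $w_{0}\notin Z$. Then $g$ is a submersion along the compact set $\{u\in g^{-1}(w_{0}):\|u\|\leq2\}$. By the implicit function theorem and compactness, there is a constant $\Lambda$ with the following property: for $w,w'$ near $w_{0}$, each $u\in g^{-1}(w)$ with $\|u\|\leq2$ lies within $\Lambda\|w-w'\|$ of $g^{-1}(w')$. Applied to a minimizer in (\ref{5.2}) at $y_{0}$, this shows that $\Phi\leq4$ near $y_{0}$. The minimizers at nearby points therefore have norm at most $2$. Applied to them, the same property shows that $\Phi$ is Lipschitz near $y_{0}$. By Step 2, $y_{0}$ is regular.

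\textbf{Step 4.} It remains to treat $Z\times\R^{m-l}$. Let $Z'$ be the set of points near which $Z$ is an embedded $C^{1}$ hypersurface. By (S1), we may discard $(Z\setminus Z')\times\R^{m-l}$. For $u\in G$, put
\[
  d_{u}(w)=\min\{1,\dist(u,g^{-1}(w))\},\quad w\in\R^{l}\setminus Z.
\]
This function is semialgebraic. It is lower semicontinuous because $g$ is continuous, and upper semicontinuous because $w$ is a regular value. By (S2) applied to its graph, and then (S4), it has only finitely many cluster values at each point of $Z$ outside a semialgebraic set of dimension at most $l-2$. Its cluster values from either side of $Z'$ form an interval, by continuity. So it has both one-sided limits on $Z'$ outside that set.

Since $d_{u}$ is $1$-Lipschitz in $u$, it suffices to exclude these sets for countably many $u$, dense in $G$. Their products with $\R^{m-l}$ have zero area. At each remaining $w_{0}\in Z'$, all the functions $d_{u}$ have one-sided limits.

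Fix such a $w_{0}$ and a side, and let $G_{0}$ be the set of $u$ for which the limit of $d_{u}$ is zero. As $w\to w_{0}$ from this side, every point of $G_{0}$ is a limit of points of $g^{-1}(w)$, and every cluster point of these fibers lies in $G_{0}$. Since $\Psi$ is continuous and $\Psi\geq\|u\|^{2}$, (\ref{5.2}) shows that, for any $v_{0}$,
\[
  \Phi(w,v)\to\inf_{u\in G_{0}}\Psi(u,v_{0})\in[0,\infty]\quad\text{as }(w,v)\to(w_{0},v_{0})\text{ from this side}.
\]

Thus $\Phi$ has both one-sided limits at almost every point of the hypersurface $Z'\times\R^{m-l}$. This hypersurface is invariant under dilations, and $\Phi$ is homogeneous. So each ray from the origin in it has at most two points at which one of the limits equals $1$. Such points form a Borel set, which has zero area by Fubini's theorem in polar coordinates. At a point where both limits exist and differ from $1$, each side lies locally either in $D$ or in its complement. Near that point $\pd D$ is contained in the hypersurface. Hence almost every boundary point is regular.

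\textbf{Step 5.} In all cases, countably many Lipschitz graphs cover the regular points, so $\pd D$ is rectifiable. Fix $\eta\in(0,1)$. Let $Y_{n}$ be the closed set of $y\in\pd D$ for which $y+\Int\breve{K}^{1/n}_{\nu}(\eta)$ misses $D$ for some $\nu\in\Sp$. By Rademacher's theorem and the discussion after Definition \ref{def:reg}, the sets $Y_{n}$ increase to a set of full area in $\pd D$. Since $\Hm(\pd D)<\infty$ by Theorem \ref{thm:area}, we have $\Hm(\pd D\setminus Y_{n})<\varepsilon$ for some $n$. Take $r=1/(2n)$.
\end{proof}

\subsection{Failure for cubic criteria}\label{sec:5.2}

Theorems \ref{thm:area} and \ref{thm:reg}(i) have no counterpart in degree three, even for star-shaped set values.

\begin{theorem}\label{thm:cubic}
Let $m\geq2$, and let $\varrho:\Sp\to\R$ be even, with $\min\varrho=1$ and $|\varrho(u)-\varrho(u')|\leq\frac{1}{10}\|u-u'\|^{2/3}$. Then there is a bounded cubic form $f:\ell^{2}\to\R^{m}$ such that
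\[
  \cl\{f(x):\;\|x\|=1\}=K:=\{su:\;u\in\Sp,\;0\leq s\leq\varrho(u)\}.
\]
For a suitable $\varrho$, the boundary points at which (\ref{2.1}) fails for all constants $(r,\eta)$ form a set of Hausdorff dimension $m-2/3$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Let $(p_{j})$ be a dense sequence in $K\setminus\{0\}$, and put $f(x)=\sum_{j}x^{3}_{j}p_{j}$. The coordinate vectors are mapped to the $p_{j}$. It thus suffices to show that $y=f(x)\in K$ whenever $\|x\|=1$.

Let $R=\max\varrho<6/5$, $a=|x_{i}|=\max_{j}|x_{j}|$, and $s=\sqrt{1-a^{2}}$. Since $\B(1)\subset K$, we may assume that $\|y\|>1$. As $\|y\|\leq Ra$, this gives $Rs<\sqrt{R^{2}-1}<2/3$. Write $y=a^{3}p+e$, where $p=\pm p_{i}\in K$ and $\|e\|\leq Rs^{3}$. With $u=p/\|p\|$, we have
\[
  \|y\|\leq a^{3}\varrho(u)+Rs^{3}\leq\varrho(u)-s^{2}+Rs^{3}\leq\varrho(u)-s^{2}/3.
\]
Also, $\big\|y/\|y\|-u\big\|\leq2\|e\|/\|y\|\leq2Rs^{3}$. Hence
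\[
  \varrho(y/\|y\|)\geq\varrho(u)-\tfrac{1}{10}(2R)^{2/3}s^{2}\geq\varrho(u)-s^{2}/5\geq\|y\|,
\]
and $y\in K$.

\textbf{Step 2.} The Weierstrass function $\psi(t)=\sum_{j\geq0}4^{-j}\cos(2\pi8^{j}t)$ is even, $1$-periodic, and $2/3$-H\"older. Its graph has Hausdorff dimension $4/3$ by [Shen, 2018] \cite{S18}. Take $\varrho(u)=1+\lambda(\psi(u_{1})-\min\psi)$ with $\lambda>0$ small. Apart from two points, $\pd K$ is locally bi-Lipschitz equivalent to the product of this graph with $\R^{m-2}$. It therefore has dimension $m-2/3$.

The points that admit an exterior cone form a set of dimension at most $m-1$. Indeed, after shrinking the cones, we may take $(\nu,r,\eta)$ from a countable set. If $y$ and $y'$ share these data, then $y'-y\notin\pm\breve{K}^{r}_{\nu}(\eta)$. So the points with given data lie locally in a Lipschitz graph. The remaining boundary points thus form a set of dimension $m-2/3$.
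\end{proof}

\section{Discussion on applications: Linear--quadratic control}\label{sec:6}

Consider a scalar state with linear mean-field dynamics,
\[
  \dd X_{t}=(a_{t}X_{t}+\bar{a}_{t}\E X_{t}+\beta_{t}\alpha_{t})\,\dd t+(\sigma_{t}+\gamma_{t}\alpha_{t})\,\dd B_{t},\qquad X_{0}=x_{0},
\]
where $B$ is a Brownian motion and the coefficients are bounded and deterministic. The control $\alpha$ ranges over a closed subspace $\mathcal{U}$ of the square-integrable adapted processes, which may encode restrictions on information. Means, variances, squared biases, and expected quadratic running costs all have the form
\begin{equation}\label{6.1}
  J_{i}(\alpha)=\langle Q_{i}\alpha,\alpha\rangle+2\langle q_{i},\alpha\rangle+c_{i},\quad1\leq i\leq m,
\end{equation}
with $Q_{i}$ bounded and self-adjoint. The set value $\mathbb{V}=\cl J(\mathcal{U})$ need not be convex, as the criteria $(\E X_{T},(\E X_{T})^{2},\|\alpha\|^{2})$ show. Our results transfer to this setting by the standard device of homogenization; compare [Dymarsky, 2014] \cite{D14}.

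\begin{corollary}\label{cor:lq}
Let $J$ be given by (\ref{6.1}) on a real Hilbert space $\mathcal{U}$ with $\dim\mathcal{U}\geq m$.
\begin{itemize}
  \item[(i)] If $\sum_{i}\nu_{i}Q_{i}\geq I$ for some $\nu\in\R^{m}$, then $\pd\mathbb{V}$ has finite area in every bounded set. Almost every point of $\pd\mathbb{V}$ is regular and hence satisfies an exterior cone condition.
  \item[(ii)] For arbitrary $Q_{i}$, the budget-constrained set value $\mathbb{V}_{\tau}=\cl\{J(\alpha):\|\alpha\|^{2}\leq\tau\}$ has a boundary of finite area for almost every $\tau>0$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) On $\X=\mathcal{U}\oplus\R$, let $f_{i}(\alpha,t)=\langle Q_{i}\alpha,\alpha\rangle+2t\langle q_{i},\alpha\rangle+c_{i}t^{2}$. For large $\lambda>0$, the form $N=\lambda t^{2}+\langle\nu,f\rangle$ is at least $\frac{1}{2}\|\alpha\|^{2}+t^{2}$. We take $N$ as the squared norm of $\X$ and let $D$ be the corresponding set value.

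The map $\pi(y)=y/(\lambda+\langle\nu,y\rangle)$ is a diffeomorphism from the open half-space $\{\lambda+\langle\nu,y\rangle>0\}$, which contains $\mathbb{V}$, onto $\{\langle\nu,z\rangle<1\}$. For $t\neq0$, we have $f(\alpha,t)/N(\alpha,t)=\pi(J(\alpha/t))$. Such points are dense in $\X$, so
\[
  \pi(\mathbb{V})=D\cap\{\langle\nu,z\rangle<1\}.
\]
The claims now follow from Theorems \ref{thm:area} and \ref{thm:reg}.

(ii) Apply (i) to the $m+1$ criteria $(J(\alpha),\|\alpha\|^{2}+s^{2})$ on $\mathcal{U}\oplus\R$, and denote their set value by $\tilde{\mathbb{V}}$. By rescaling the controls, one sees that its section at height $\tau>0$ is $\mathbb{V}_{\tau}$. Thus $\pd\mathbb{V}_{\tau}\times\{\tau\}\subset\pd\tilde{\mathbb{V}}$. The part of $\pd\tilde{\mathbb{V}}$ below any fixed height is bounded, so it has finite $\mathscr{H}^{m}$-measure. By Eilenberg's inequality \cite[2.10.25]{F69}, almost all of its horizontal sections have finite $\Hm$-measure.
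\end{proof}

\section{Concluding remarks}\label{sec:7}

For $m$ bounded quadratic forms on a space of dimension greater than $m$, linear scalarization with $m$ levels reaches every boundary point of the set value (Theorem \ref{thm:dual}). As a result, the area of the boundary is bounded independently of the dimension of the control space (Theorem \ref{thm:area}). The exterior cone condition holds almost everywhere, and everywhere under an explicit rank condition (Theorem \ref{thm:reg}). For cubic forms, cone scalarization can miss a set of dimension $m-2/3$ (Theorem \ref{thm:cubic}), so some hypothesis like that of \cite{MXZ25} is then indispensable.

Three questions are left open. The constant $\kappa_{m}$ is unlikely to be of the right order in $m$. We do not know whether Corollary \ref{cor:lq}(ii) holds for every budget. Nor do we know whether polynomial criteria of higher degree on a Hilbert sphere can produce a boundary of positive Lebesgue measure.

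\end{document}
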